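# The Number of Training Domains Needed Never to Lose to a Random Guess Is Set by a Rank over $\mathbb F_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many training domains a learner needs to reach excess error $\epsilon$ if its expected accuracy must also be at least that of a random guess on *every* test domain sharing the Bayes classifier. We answer this for every binary class, up to logarithmic factors. Without a margin assumption the answer is $r/\epsilon^2$, where $r$ is the affine rank of the class over $\mathbb F_2$. With a known constant Massart margin it is $K/\epsilon$, for a combinatorial dimension $K$ that can be exponentially smaller than $r$. Neither is bounded in terms of the VC dimension. The same rates are attained by learners whose accuracy on each such test domain never decreases as training domains are added. Under any amount of noise, a class has a uniformly consistent learner with this last property if and only if it is finite.

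## 1 Introduction

In domain generalization, a learner receives data from $E$ domains drawn from a domain distribution and is tested on a new domain (Blanchard et al., 2021). The paper *Lost domain generalization is a natural consequence of lack of training domains* (Anonymous, n.d.) attributes poor benchmark results to small $E$. It states a minimax lower bound of order $\min(V/(Eh),\sqrt{V/E})$, where $V$ is the VC dimension and $h$ is a margin.

That bound concerns the error averaged over test domains, whereas the paper's evidence concerns one test domain at a time. It starts from the finding that algorithms can be no better than a random guess on a held-out domain (Gulrajani & Lopez-Paz, 2021). Its experiments then show accuracy on a fixed test domain rising with $E$. A small average error neither excludes the first phenomenon nor implies the second. So we ask: how many training domains does a learner need if it must never lose to a random guess, or if an extra training domain must never hurt any test domain?

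We show that the VC dimension is then replaced by one of three larger dimensions (Table 1). When no margin is known, such a learner can use other points to predict at $\mathbf x$ only through *parity* relations that hold throughout the class. Conversely, parity relations can be exploited at nearly the optimal rate.

Table 1: Minimax excess error with $E$ training domains, up to logarithmic factors. Always $V\le s\le K\le r$.

| Margin | Any learner | Never worse than a random guess |
|---|---|---|
| $h=1$ | $V/E$ | $s/E$ (star number) |
| fixed $h\in(0,1)$ | $V/E$ | $K/E$ (non-redundancy) |
| $h=0$ | $\sqrt{V/E}$ | $\sqrt{r/E}$ (rank over $\mathbb F_2$) |

## 2 Related Work

Taking one example per domain reduces average-error domain generalization to i.i.d. learning (Garg et al., 2021), whose rates are classical (Massart & Nédélec, 2006). Eastwood et al. (2022) and Dwork et al. (2025) control the error on most test domains, leaving an exceptional fraction unconstrained.

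Pestov (2022) and Bousquet et al. (2022) construct learners whose expected error on the *training* distribution is monotone. The latter show that every VC class has such a PAC learner. Kaplun et al. (2022) study learning curves of single test points and observe non-monotone ones.

Reliable learners abstain rather than err (Rivest & Sloan, 1988; El-Yaniv & Wiener, 2010). Without noise their coverage is governed by the star number (Hanneke & Yang, 2015; Hanneke, 2016). The first row of Table 1 is essentially this known result, included for comparison. With noise, the corresponding guarantees allow a failure probability $\delta>0$ (Gelbhart & El-Yaniv, 2019). Replacing abstentions by coin flips then bounds the pointwise error only by $1/2+\delta$. We treat the exact requirement.

That requirement says that each prediction is an unbiased test of level $1/2$. McCormack (2025) characterizes the existence of unbiased multinomial tests by separating polynomials, and shows that corners of a null hypothesis obstruct them. This is the closest earlier work to our lower bounds.

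Our upper bounds borrow four ideas:

- the expansion behind the first inequality of Griffiths (1967);
- exact sampling from unknown exponential weights (Dughmi et al., 2017);
- counting by random contraction (Karger & Stein, 1996; Khanna et al., 2024);
- the decomposition theorem of Brakensiek & Guruswami (2025), of which Lemma 6 is a variant.

## 3 Minimax Rates for Safe Domain Generalization

**Notation.** The instance space is countable, labels are $\pm1$, and $\mathcal F$ is a class of at least two classifiers. For a data distribution $P$, we write $P(\mathbf x)$ for the marginal, $\mu_P(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$, and $L_P$ for the 0-1 loss. We say that $P$ has *margin $h$ for $f$* if $f(\mathbf x)\mu_P(\mathbf x)\ge h$ whenever $P(\mathbf x)>0$. Margin $0$ means that $f$ is Bayes optimal. The letters $c,C$ denote positive absolute constants.

**Problem setups.** A domain distribution $\mathcal P$ belongs to $\mathcal P(h,\mathcal F)$ if the mixture $P$ of its domains has margin $h$ for some $f^*\in\mathcal F$. The learner sees $n\in\{1,2,\dots,\infty\}$ examples from each of $E$ i.i.d. domains, with domain labels. It outputs a randomized classifier $\tilde f_E$, not necessarily in $\mathcal F$.

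A *test domain* is any $Q$ on which $f^*$ is Bayes optimal. Some restriction is needed, since $f^*$ itself can lose to a coin on a domain that contradicts it.

A learner is **safe** at margin $h$ if $\mathbb E L_Q(\tilde f_E)\le1/2$ for all such $\mathcal P,f^*,Q$. A sequence $\tilde f_0,\tilde f_1,\dots$, where $\tilde f_0$ uses no data, is **monotone** if $\mathbb E L_Q(\tilde f_E)$ is nonincreasing in $E$ for all such $\mathcal P,f^*,Q$. We study

$$R^{\rm safe}_{E,n}(h,\mathcal F)=\inf_{\tilde f_E\text{ safe}}\ \sup_{\mathcal P\in\mathcal P(h,\mathcal F)}\mathbb E\big[L_P(\tilde f_E)-L_P(f^*)\big].$$

With $\operatorname{err}(\mathbf x)=\Pr[\tilde f_E(\mathbf x)\ne f^*(\mathbf x)]$, we have

$$\mathbb E L_Q(\tilde f_E)-L_Q(f^*)=\sum_{\mathbf x}Q(\mathbf x)\,|\mu_Q(\mathbf x)|\operatorname{err}(\mathbf x).\tag{1}$$

So safety means $\operatorname{err}\le1/2$ everywhere, and monotonicity means that $\operatorname{err}$ never increases anywhere.

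Nothing changes if $Q$ must have positive probability under $\mathcal P$, because the point mass at $(\mathbf x,f^*(\mathbf x))$ can be mixed into $\mathcal P$ with vanishing weight. Mixing in the noiseless relabeling of $P$ similarly shows that safety at margin $0$ is equivalent to safety at all positive margins. Thus $h=0$ also describes an unknown margin.

**Three dimensions.** Let $\Delta(f,g)=\{\mathbf x:f(\mathbf x)\ne g(\mathbf x)\}$ and $\mathcal D=\{\Delta(f,g):f,g\in\mathcal F\}$. A family of sets *isolates* a finite set $I$ if, for each $\mathbf x\in I$, some member meets $I$ exactly in $\{\mathbf x\}$. We define $s,K,r$ as the largest size, possibly infinite, of a set isolated by the following families.

- For $s$, the star number: $\{\Delta(f,g):g\in\mathcal F\}$, for some single center $f\in\mathcal F$.
- For $K$, the non-redundancy of $\mathcal D$: the family $\mathcal D$.
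- For $r$: the $\mathbb F_2$-linear span of $\mathcal D$. By Gaussian elimination, $r$ is the dimension of this span.

Our main results are the following.

**Theorem 1.** *Let $d=s$, $K$ or $r$ according as $h=1$, $0<h<1$ or $h=0$. For every $n$ and every $E\ge d$,*

$$c\,\frac{s-1}{E}\le R^{\rm safe}_{E,n}(1,\mathcal F)\le C\,\frac sE,$$

$$c\,\frac{K-1}{E}\le R^{\rm safe}_{E,n}(h,\mathcal F)\le C\,\frac{K\ln^3(2E)}{h^2E}\qquad(0<h<1),$$

$$c\,\sqrt{\frac rE}\le R^{\rm safe}_{E,n}(0,\mathcal F)\le C\sqrt{\frac{r\ln^5(2E)}{E}}.$$

*The upper bounds are attained by monotone learners that start from a fair coin and use one example per domain. The minimax risk is at least $1/6$ if $E<d$, and equals $1/2$ if $d=\infty$.*

Starting from a classifier other than the coin does not rescue infinite classes.

**Theorem 2.** *Let $h<1$. There is a monotone learner, with arbitrary $\tilde f_0$, whose worst-case excess error over $\mathcal P(h,\mathcal F)$ tends to zero if and only if $\mathcal F$ is finite.*

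The proofs are in Appendix A. Parities arise because the mean prediction at $\mathbf x$ is a polynomial in the label means. Safety prescribes its sign on one orthant for each $f\in\mathcal F$. Along suitable curves into the origin, a polynomial has the sign of a single monomial, and the sign of a monomial is a parity.

**Differences between our work and McCormack (2025).** A separating polynomial yields an unbiased test after rescaling, but the resulting advantage over a coin can be tiny. We need predictions that are safe everywhere and accurate on average, with nearly $r$ domains rather than $2^r$. We obtain them from a sampler whose mean output has the correct sign for every admissible distribution. We run it on a subspace, learned from the data, on which it almost always returns $f^*$.

## 4 Examples

For the class of all functions on $V$ points, $V=s=K=r$, so safety does not change the dimension. Thresholds on $N\ge2$ points have $V=1$ and $s=2$, but $K=r=N$. Allowing any noise therefore raises their cost from $O(1/\epsilon)$ to $\Omega(N/\epsilon)$ domains. The next result shows that knowing the margin can save exponentially many domains.

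**Proposition 3.** *Always $\log_2|\mathcal F|\le K\le r\le|\mathcal F|-1$. For every $N\ge2$, some class has $K\le4\log_2N$ and $r=N-1$.*

*Proof.* Given a finite subclass, take a minimal set on which its members are distinct. By minimality $\mathcal D$ isolates this set, so the subclass has at most $2^K$ members. The sets $\Delta(f_0,f)$ with $f_0$ fixed span $\mathcal D$, so $r\le|\mathcal F|-1$.

Now take $N$ independent uniform functions on $N$ points. Then $r=N-1$ with probability $\prod_{j=2}^N(1-2^{-j})>1/2$. Let $k=\lceil4\log_2N\rceil$. There are at most $N^{3k}$ ways to choose $k$ points and a pair of functions for each. The pairs can isolate their points only if they form a forest, and then they do so with probability $2^{-k^2}$. Hence $\Pr[K\ge k]\le N^{-k}<1/2$. ∎

## 5 Conclusion

The cost of never losing to a random guess, or of never being hurt by more training domains, is governed by $s$, $K$ or $r$, according to what is known about the noise.

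Our bounds leave logarithmic gaps, and they do not determine the dependence on $h$ in the middle regime. Our learners are not computationally efficient. The lower bounds use both the exactness of the guarantee and domains with very different supports. It would be interesting to know the rates when the domains must overlap.

## References

Anonymous. Lost domain generalization is a natural consequence of lack of training domains. Manuscript under double-blind review, n.d.

G. Blanchard, A. Deshmukh, U. Dogan, G. Lee, and C. Scott. Domain generalization by marginal transfer learning. *JMLR*, 2021.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran, and U. Stemmer. Monotone learning. *COLT*, 2022.

J. Brakensiek and V. Guruswami. Redundancy is all you need. *STOC*, 2025.

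S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

C. Dwork, L. Hu, and H. Shao. How many domains suffice for domain generalization? arXiv:2506.16704, 2025.

C. Eastwood et al. Probable domain generalization via quantile risk minimization. *NeurIPS*, 2022.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *JMLR*, 2010.

V. Garg, A. Kalai, K. Ligett, and Z. S. Wu. Learn to expect the unexpected: probably approximately correct domain generalization. *AISTATS*, 2021.

R. Gelbhart and R. El-Yaniv. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR*, 2019.

R. Griffiths. Correlations in Ising ferromagnets. I. *Journal of Mathematical Physics*, 1967.

I. Gulrajani and D. Lopez-Paz. In search of lost domain generalization. *ICLR*, 2021.

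S. Hanneke. Refined error bounds for several learning algorithms. *JMLR*, 2016.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

G. Kaplun, N. Ghosh, S. Garg, B. Barak, and P. Nakkiran. Deconstructing distributions: a pointwise framework of learning. arXiv:2202.09931, 2022.

D. Karger and C. Stein. A new approach to the minimum cut problem. *JACM*, 1996.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259, 2025.

V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

## A Proof of Theorems 1 and 2

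### A.1 Preparation

The lemmas below are proved in Appendix B.

Let $I$ be finite and let $P$ be a distribution on $I\times\{\pm1\}$. Consider the domain distribution that draws $(\mathbf x,y)\sim P$ and returns the point mass at $(\mathbf x,y)$. For every $n$, the learner then sees just $E$ i.i.d. draws from $P$. Its mean prediction $p_{\mathbf x}(P)=\mathbb E\tilde f_E(\mathbf x)$ is a polynomial in $P$.

**Lemma 4.** *Let the learner be safe at margin $h$, let $I$ be isolated by the family defining $d$, and let $\mathbf x\in I$. Then $p_{\mathbf x}(P)=0$ in each of these cases:*

1. *$h=1$, $P(\mathbf x)=0$, and $P$ is labeled by the center;*
2. *$0<h<1$ and $P(\mathbf x)=0$;*
3. *$h=0$, and either $P(\mathbf x)=0$ or $\mu_P(\mathbf x)=0$.*

For the upper bounds we keep one example per domain, obtaining i.i.d. draws from the mixture $P$.

**Lemma 5.** *Suppose that for each $m\ge1$ some safe learner using $m$ i.i.d. examples has excess error at most $\rho(m)$, where $m\rho(m)$ is nondecreasing and at least $1$. Then some monotone learner starting from a fair coin has excess error at most $168\rho(E)$.*

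**Lemma 6.** *Let $\mathcal A$ be a family of subsets of a finite set, each of size at most $t$, that isolates no set of more than $K\ge1$ points. For every integer $1\le v\le t$, one can delete at most $CKt/v$ points so that $\mathcal A$ shatters no $v$ remaining points.*

**Lemma 7.** *Let $W\subseteq\mathbb F_2^r$ be a subspace, $\nu^*$ a nonnegative measure, and $\kappa,B>0$. Suppose that every subspace $W'\subseteq W$ satisfies $\nu^*(W\setminus W')\ge\kappa\operatorname{codim}W'-B$, with codimension taken in $W$. For an integer $\alpha\ge1$, consider the subspaces with $\nu^*(W\setminus W')+B\le\alpha\kappa$. They have at most $(r(N+1))^\alpha$ traces on any $N$ points, and at most $(2r)^\alpha$ of them have codimension one.*

We also use Sauer's lemma, Hoeffding's inequality, and the relative deviation bound (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a family of events has at most $\Pi$ traces on any $2M$ points, and put $\gamma=\ln(8\Pi/\delta)$. With probability at least $1-\delta$, every event $A$ in the family has a count among $M$ i.i.d. draws satisfying

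$$|\operatorname{count}(A)-M\Pr(A)|\le C\big(\sqrt{M\Pr(A)\,\gamma}+\gamma\big).\tag{2}$$

### A.2 Constructing hard instances

Take $I$ as in Lemma 4 with $|I|\ge2$. Label it without noise by some $f^*\in\mathcal F$, using the center if $h=1$. Conditional on $\mathbf x$ being unseen, the data are i.i.d. from $P(\cdot\mid\mathbf X\ne\mathbf x)$. By Lemma 4 and (1), the excess error is at least

$$\frac12\sum_{\mathbf x\in I}P(\mathbf x)(1-P(\mathbf x))^E.\tag{3}$$

If $E\ge d$, take $|I|=d$ and give mass $1/(2E)$ to each of $d-1$ points. Then (3) is at least $(d-1)/(8E)$. If $E<d$, the uniform distribution on $E+1$ points gives at least $1/6$. If $d=\infty$, uniform distributions on growing sets give $1/2$ in the limit, which a coin attains.

For $h=0$ and $E\ge r$, let $P$ be uniform on $I$, with $|I|=r$ and $\mu_P=\epsilon f^*$, where $\epsilon=\sqrt{r/(8E)}$. Obtain $P'$ by setting the label mean at $\mathbf x$ to zero. Then $p_{\mathbf x}(P')=0$ and $\mathrm{KL}(P\|P')\le\epsilon^2/r$. Pinsker's inequality gives $|p_{\mathbf x}(P)|\le\sqrt{2E\epsilon^2/r}=1/2$. Hence $\operatorname{err}\ge1/4$ on $I$, and the excess error is at least $\epsilon/4$.

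This proves the lower bounds. By Lemma 5, it remains to construct safe learners with the stated rates from $m$ i.i.d. examples.

### A.3 Learning with a known margin

For $h=1$, predict the common label of the consistent classifiers if there is one, and flip a coin otherwise. This is safe. Among $m+1$ examples, those whose labels are not implied by the others form a set isolated with center $f^*$. By exchangeability, the excess error is at most $s/(m+1)$.

Now let $0<h<1$ and $N=m+1$. Call $\mathbf x$ *decodable* from $\mathbf x_1,\dots,\mathbf x_m$ if some map $\phi$ satisfies

$$\Pr[\phi(Y_1,\dots,Y_m)\ne f(\mathbf x)]\le1/N$$

for every $f\in\mathcal F$ and all independent labels with $f(\mathbf x_j)\mathbb EY_j\ge h$. The learner uses such a map where one exists, and a coin elsewhere. Conditioning on the instances shows that it is safe.

By exchangeability, it suffices to show that among any $\mathbf x_1,\dots,\mathbf x_N$, all but $CK\ln^3(2m)/h^2$ are decodable from the others.

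View $\mathcal D$ as a family of subsets of $[N]$. Put $\lambda=\lceil64\ln(N+1)/h^2\rceil$, $T=2\lceil\log_2N\rceil+1$, and $J_0=[N]$. For $l=1,\dots,T$ and each $v=1,2,4,\dots$ up to $2N$, apply Lemma 6 to

$$\mathcal A_{l,v}=\{D\cap J_{l-1}:D\in\mathcal D,\ |D\cap J_{l-1}|\le\lambda v\}.$$

Let $J_l$ be $J_{l-1}$ with the resulting points deleted, for all $v$. Altogether at most $CK\ln^3(2m)/h^2$ indices are deleted. By Sauer's lemma, $\mathcal A_{l,v}$ has at most $(N+1)^{v-1}$ traces on $J_l$. For $v=1$, its only trace is empty.

We show that every $i\in J_T$ is decodable. Say that $f$ *beats* $g$ at level $l$ if it makes strictly fewer mistakes on $J_l\setminus\{i\}$. The decoder looks for an $f$ that beats each $g$ with $g(\mathbf x_i)\ne f(\mathbf x_i)$ at a majority of levels, and outputs $f(\mathbf x_i)$. Two such classifiers cannot disagree at $\mathbf x_i$, so it suffices that $f^*$ qualifies with probability at least $1-1/N$.

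Let $D=\Delta(f^*,g)\ni i$. Call level $l$ *steady* if $|D\cap J_l|\ge|D\cap J_{l-1}|/2$. Since $i\in D\cap J_T$, at most $\log_2N$ levels are not steady, so a majority are steady.

At a steady level, take the least $v$ with $|D\cap J_{l-1}|\le\lambda v$. The trace $D\cap J_l$ is nonempty, so $v\ge2$. It therefore has at least $\lambda v/4-1\ge\lambda v/8$ indices other than $i$. Whether $f^*$ beats $g$ depends on $g$ only through this trace. By Hoeffding's inequality, it fails to do so with probability at most $e^{-h^2\lambda v/16}\le(N+1)^{-4v}$. The union bound over levels, values of $v$, and traces is at most

$$T\sum_{v\ge2}(N+1)^{-3v}\le1/N.$$

### A.4 Learning without a margin

**Reduction to parities.** Fix $f_0\in\mathcal F$ and a basis $D_1,\dots,D_r$ of the span of $\mathcal D$. Replace each example $(\mathbf x,y)$ by $\big((\mathbf 1[\mathbf x\in D_j])_{j\le r},\ yf_0(\mathbf x)\big)$, and multiply predictions by $f_0$. This preserves Bayes optimality, pointwise error, and excess error. We may thus assume that the instance space is $\mathbb F_2^r$ and that $f^*$ is a *character*, meaning a homomorphism to $\{\pm1\}$.

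**Parameters.** For a large absolute constant $C_0$, put

$$\ell=\ln(2m),\quad T=\lceil\log_2m\rceil+13,\quad M=\Big\lfloor\frac m{T+4}\Big\rfloor,\quad\beta=\ell\sqrt{\frac rM},\quad\kappa=\frac{C_0\ell^2}{\beta}.$$

We have $T\le C\ell$, and $T\beta\le C\sqrt{r\ell^5/m}$ when $M\ge1$. If $M=0$ or $2T\beta>1$, a coin meets the claimed bound. So assume otherwise. Then $m\ge17$, $\beta\le1/26$, $r\le M$, and $\kappa r=C_0\beta M$.

**The learner.** Form disjoint batches $S_0,\dots,S_T,S^\circ,S,S'$ of $M$ examples each.

*Step 1.* Let $\chi_0$ be a character with the fewest mistakes on $S_0$.

*Step 2.* Put $W_0=\mathbb F_2^r$ and $a_t=2T-t$. For $t=1,\dots,T$, let $W_t$ maximize

$$\hat\Phi_t(W)=\sum_{(\mathbf x,y)\in S_t,\ \mathbf x\in W}\big(y\chi_0(\mathbf x)-a_t\beta\big)-a_t\kappa\dim W$$

over subspaces $W\subseteq W_{t-1}$.

*Step 3.* Write $W=W_T$, and let $\chi$ range over the characters of $W$. Define

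$$\xi_\chi(\mathbf x,y)=\tfrac12\,y\big(\chi(\mathbf x)-\chi_0(\mathbf x)\big)\in\{0,\pm1\}$$

for $\mathbf x\in W$, and $\xi_\chi=0$ otherwise. Put

$$b_\chi=\exp\Big(\frac\beta2\sum_{S^\circ}\xi_\chi\Big),\qquad u_\chi(S)=\prod_S(1+\beta\xi_\chi),\qquad v_\chi(S')=\prod_{S'}(1-\beta\xi_\chi-\beta^2\xi_\chi^2).$$

Let $Z=\sum_\chi b_\chi$, and let $\Gamma(S')$ be the indicator that $b_\chi v_\chi(S')\ge1$ for all $\chi$. Pair the $i$-th examples of $S$ and $S'$. Let $U_\chi$ be the average of $u_\chi(S)\Gamma(S')$ over all $2^M$ ways of swapping within pairs.

With probability $U_\chi/Z$, predict by $\chi$ on $W$. With the remaining probability, and always outside $W$, flip a coin.

**These are probabilities.** All $u_\chi,v_\chi$ are positive, and $\Gamma\le b_\chi v_\chi$. The swap average of $u_\chi v_\chi$ factors over the pairs. A pair on which $\xi_\chi$ takes the values $\xi,\xi'\in\{0,\pm1\}$ contributes

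$$1-\tfrac12\beta^2(\xi+\xi')^2-\tfrac12\beta^3\xi\xi'(\xi+\xi')\le1.$$

Hence $0\le U_\chi\le b_\chi$ for every data set, and $\sum_\chi U_\chi/Z\le1$.

**Safety.** Condition on all batches except $S,S'$. Swapping preserves their joint law, so

$$\mathbb EU_\chi=\Pr[\Gamma=1]\,(1+\beta\,\mathbb E\xi_\chi)^M.$$

Write $\chi=f^*\omega$, where $\omega$ also ranges over the characters of $W$. Then

$$1+\beta\,\mathbb E\xi_\chi=w_0+\sum_{\mathbf z\in W}w(\mathbf z)\omega(\mathbf z),$$

where $w(\mathbf z)=\frac\beta2P(\mathbf z)\mu_P(\mathbf z)f^*(\mathbf z)\ge0$, and $w_0\ge1-\beta/2$ does not depend on $\omega$. For $\mathbf x\in W$ it follows that

$$\mathbb E[f^*(\mathbf x)\tilde f(\mathbf x)]=\frac{\Pr[\Gamma=1]}{Z}\sum_\omega\omega(\mathbf x)\Big(w_0+\sum_{\mathbf z}w(\mathbf z)\omega(\mathbf z)\Big)^M.$$

Expanding the power gives a nonnegative combination of sums $\sum_\omega\omega(\mathbf x+\mathbf z')$ with $\mathbf z'\in W$. Each equals $0$ or $|W|$. Thus $\operatorname{err}(\mathbf x)\le1/2$, whatever the earlier batches were.

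**Excess error.** Given $\chi_0$, define for $D\subseteq\mathbb F_2^r$

$$\Lambda(D)=MP(D),\qquad\nu(D)=M\,\mathbb E[Y\chi_0(\mathbf X)\mathbf 1_D(\mathbf X)],\qquad\nu^*(D)=M\,\mathbb E[Yf^*(\mathbf X)\mathbf 1_D(\mathbf X)].$$

The measure $\nu^*$ is nonnegative. With $D_0=\Delta(\chi_0,f^*)$,

$$\nu(D)=\nu^*(D)-2\nu^*(D\cap D_0).\tag{4}$$

**Lemma 8.** *With probability at least $1-2/m$, we have $\nu^*(\mathbb F_2^r\setminus W)\le CT\beta M$, and every subspace $W'\subseteq W$ satisfies*

$$\nu(W\setminus W')\ge T\big(\beta\Lambda(W\setminus W')+\kappa\operatorname{codim}W'\big)-\kappa.$$

Fix $S_0,\dots,S_T$ in this event. For a character $\chi\ne\chi_0|_W$, the set $D_\chi=\{\mathbf x\in W:\chi(\mathbf x)\ne\chi_0(\mathbf x)\}$ is the complement of a hyperplane of $W$. So

$$g_\chi:=\nu(D_\chi)\ge13\beta\Lambda(D_\chi)+12\kappa.\tag{5}$$

Since $\nu(W\cap D_0)\le0$, this forces $\chi_0=f^*$ on $W$, and hence $\nu=\nu^*$ there.

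By Lemma 7 with $B=\kappa$, at most $(2r)^{j+2}$ of these characters have $g_\chi<(j+1)\kappa$. Also $\beta\kappa\ge12\ell$ for $C_0\ge12$. Therefore

$$\sum_{\chi\ne\chi_0}e^{-\beta g_\chi/4}\le\sum_{j\ge12}(2m)^{j+2-3j}\le\frac1m.$$

Next, $M\mathbb E\xi_\chi=-g_\chi$ and $M\mathbb E\xi_\chi^2=\Lambda(D_\chi)$. For $|z|\le1/5$ we have $e^z\le1+z+z^2$ and $(1-z-z^2)^{-1}\le1+z+3z^2$. By independence and (5),

$$\mathbb Eb_\chi\le e^{-\beta g_\chi/2+\beta^2\Lambda(D_\chi)/4}\le e^{-\beta g_\chi/4},$$

$$\Pr[b_\chi v_\chi<1]\le\mathbb E\frac1{b_\chi v_\chi}\le e^{-\beta g_\chi/2+13\beta^2\Lambda(D_\chi)/4}\le e^{-\beta g_\chi/4}.$$

For $\chi_0$ itself, $b_{\chi_0}=u_{\chi_0}=v_{\chi_0}=1$. So the learner predicts by $f^*$ on $W$ with probability at least

$$\mathbb E[\Gamma/Z]\ge1-\Pr[\Gamma=0]-\mathbb E[Z-1]\ge1-2/m.$$

By (1) and Lemma 8, the excess error is at most $CT\beta+4/m\le C\sqrt{r\ell^5/m}$. This completes the proof of Theorem 1. ∎

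### A.5 Proof of Theorem 2

Finite classes are covered by Theorem 1. Suppose that $\mathcal F$ is infinite and has such a learner. Then $K=\infty$ by Proposition 3. Increasing $h$ if necessary, assume $0<h<1$.

Choose $E_0$ at which the worst-case excess error is at most $1/2$. Let $I$ be isolated by $\mathcal D$, and let $\mathbf x\in I$. Both labels occur at $\mathbf x$ in $\mathcal F$. So on $E_0$ copies of the point mass at $(\mathbf x,y)$, the learner predicts $y$ with probability at least $1/2$.

If $P$ is concentrated on $\mathbf x$ with $\mu_P(\mathbf x)=-hy$, these data have probability $((1-h)/2)^{E_0}$, and predicting $y$ is an error. Monotonicity therefore gives, for both labels $y$,

$$\Pr[\tilde f_0(\mathbf x)=y]\ge\delta:=\tfrac12\big((1-h)/2\big)^{E_0}.$$

Monotonicity imposes on $p_{\mathbf x}-\mathbb E\tilde f_0(\mathbf x)$ the sign conditions that safety imposes on $p_{\mathbf x}$. The proof of case 2 of Lemma 4 thus shows that $p_{\mathbf x}(P)=\mathbb E\tilde f_0(\mathbf x)$ whenever $P(\mathbf x)=0$. As in (3), a uniform noiseless $P$ on $I$ gives excess error at least $\delta(1-1/|I|)^E$. Letting $|I|\to\infty$, the worst-case excess error is at least $\delta$ for every $E$, a contradiction. ∎

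## B Proofs of Useful Lemmas

### B.1 Proof of Lemma 4

In cases 1 and 2, take $f,g\in\mathcal F$ that differ on $I$ only at $\mathbf x$, with $f$ the center in case 1. If $P(\mathbf x)=0$ and $P$ has margin $h$ for $f$, it also has margin $h$ for $g$. Safety for both gives $p_{\mathbf x}(P)=0$, proving case 1. For $h<1$, these distributions have nonempty interior in the simplex on $(I\setminus\{\mathbf x\})\times\{\pm1\}$. The polynomial therefore vanishes on the whole simplex, proving case 2.

In case 3, fix the marginal and set $\mu(\mathbf x)=0$, which is no restriction if $P(\mathbf x)=0$. Then $p_{\mathbf x}$ is a polynomial $q$ in the remaining label means. Safety gives

$$f(\mathbf x)\,q\big((f(\mathbf z)t_{\mathbf z})_{\mathbf z\in I\setminus\{\mathbf x\}}\big)\ge0\qquad\text{for all }f\in\mathcal F,\ t_{\mathbf z}\in[0,1].$$

Suppose $q\not\equiv0$. Choose positive integer weights $k_{\mathbf z}$ giving its monomials distinct weighted degrees, and let $b\prod_{\mathbf z}\mu(\mathbf z)^{j_{\mathbf z}}$ be the monomial of least degree. Taking $t_{\mathbf z}=t^{k_{\mathbf z}}$ and $t\downarrow0$ shows that

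$$f(\mathbf x)\prod_{\mathbf z}f(\mathbf z)^{j_{\mathbf z}}=\operatorname{sign}(b)\qquad\text{for all }f\in\mathcal F.$$

So every member of $\mathcal D$, and hence of its span, meets $\{\mathbf x\}\cup\{\mathbf z:j_{\mathbf z}\text{ odd}\}$ in an even number of points. But some member of the span meets $I$ exactly in $\{\mathbf x\}$, a contradiction. ∎

### B.2 Proof of Lemma 5

Let $g_0$ be a coin. Let $g_j$ be the majority vote of two independent copies of $g_{j-1}$ and the safe learner on $4^j$ fresh examples. For $j\ge1$, this uses between $4^j$ and $2\cdot4^j$ examples. Given $E$ domains, output the last $g_j$ that can be built, so that $E<8\cdot4^j$.

At a fixed point, let $\varepsilon_j$ be the error of $g_j$, and let $\eta_j\le1/2$ be that of its third voter. Then

$$\varepsilon_j=\varepsilon_{j-1}^2+2\varepsilon_{j-1}(1-\varepsilon_{j-1})\eta_j\le\varepsilon_{j-1},$$

which proves monotonicity.

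Also $\varepsilon_j\le\varepsilon_{j-1}^2+\eta_j/2$. Squaring is 1-Lipschitz on $[0,1/2]$, and $\varepsilon^8\le\varepsilon/128$ there. Three steps therefore give

$$\varepsilon_j\le\varepsilon_{j-3}/128+(\eta_{j-2}+\eta_{j-1}+\eta_j)/2.$$

Let $u_j$ be $4^j$ times the excess error of $g_j$. By (1), $u_j\le u_{j-3}/2+\frac{21}2E\rho(E)$ whenever $j\ge3$ and $4^j\le E$. Since $u_0,u_1,u_2\le8$, induction gives $u_j\le21E\rho(E)$. Dividing by $4^j>E/8$ finishes the proof. ∎

### B.3 Proof of Lemma 6

Delete a maximal family of disjoint shattered $v$-sets $X_1,\dots,X_k$. We must bound $kv$.

Independently for each $l$, choose $A_l\in\mathcal A$ with $A_l\cap X_l$ uniformly distributed. Independently select each $l$ with probability $\theta=v/(20t)$. Let $X$, $A$ and $H$ be the unions of $X_l$, $A_l$ and $A_l\cap X_l$ over the selected indices.

A point of $(A\cap X)\setminus H$ lies in $A_l\cap X_{l'}$ for distinct selected $l,l'$. So this set has expected size at most $\theta^2kt$, and

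$$\mathbb E\big[|X|-10\,|(A\cap X)\setminus H|\big]\ge\theta kv/2.$$

Fix a selection for which the conditional expectation is at least this large. Then $|X|\ge\theta kv/2$. Moreover $H\subseteq A\cap X$ is a uniform subset of $X$, and by Markov's inequality it is within Hamming distance $|X|/5$ of $A\cap X$ with probability at least $1/2$.

A ball of that radius has at most $2^{3|X|/4}$ members. Hence unions of members of $\mathcal A$ have at least $2^{|X|/4-1}$ traces on $X$. Any set shattered by these unions is isolated by $\mathcal A$, so Sauer's lemma gives $|X|\le CK$. Thus $kv\le2|X|/\theta\le40CKt/v$. ∎

### B.4 Proof of Lemma 7

We may assume $B\le\alpha\kappa$. Start from $F=\{0\}$. While $F$ has codimension $j>\alpha$ in $W$, extend it by a point drawn proportionally to $\nu^*$ from $W\setminus F$.

Let $W'$ be one of the subspaces considered. If $F\subseteq W'$, the next point falls outside $W'$ with probability at most

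$$\frac{\alpha\kappa-B}{j\kappa-B}\le\frac\alpha j.$$

So the final $F$ lies in $W'$ with probability at least $\prod_{j=\alpha+1}^{\dim W}(1-\alpha/j)\ge r^{-\alpha}$.

A fixed final $F$ lies in at most $2^\alpha$ hyperplanes of $W$. The subspaces of $W$ containing it have at most $(N+1)^\alpha$ traces on $N$ points, since each trace is that of the span of $F$ and at most $\alpha$ of the points. Choosing one subspace per trace and averaging over $F$ gives the first bound. Averaging the number of hyperplanes gives the second. ∎

### B.5 Proof of Lemma 8

By Hoeffding's inequality and a union bound over characters, $\nu^*(D_0)\le2\beta M$ except with probability $2^re^{-2\beta^2M}\le1/m$. Fix such an $S_0$. Put

$$\Phi_t(W)=\nu(W)-a_t\big(\beta\Lambda(W)+\kappa\dim W\big),\qquad B_t=2^{-t}\cdot2T(C_0+2)\beta M.$$

We show inductively that, with failure probability at most $m^{-2}$ per round,

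$$\Phi_t(W_t)\ge\Phi_t(W')-B_t\qquad\text{for all subspaces }W'\subseteq W_{t-1},\tag{6}$$

where $W_{-1}=W_0$. For $t=0$ this follows from (4) and $\kappa r=C_0\beta M$.

*Induction step.* Assume (6) for $t-1$, condition on the earlier batches, and write $W=W_{t-1}$ and $B=B_{t-1}$. For a subspace $W'\subseteq W$, put

$$D=W\setminus W',\qquad k=\beta\Lambda(D)+\kappa\operatorname{codim}W',\qquad\Psi=\Phi_t(W)-\Phi_t(W')=\nu(D)-a_tk.$$

The induction hypothesis gives $\nu(D)\ge(a_t+1)k-B$. This has three consequences.

- We have $k\le\Psi+B$.
- The hypothesis of Lemma 7 holds, because $\nu^*\ge\nu$.
- Taking the subspace $W'=W\setminus D_0$ gives $\nu^*(W\cap D_0)\le B$. So by (4), $\nu^*(D)\le\nu(D)+2B$ for every $W'$.

For a proper subspace $W'$, set $G=\Psi+2B$ and $\alpha=\lceil(\nu^*(D)+B)/\kappa\rceil$. Then $G\ge k+B\ge\kappa$, and $\nu^*(D)+B\le\Psi+2Tk+3B\le(2T+2)G$. Consequently

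$$\Lambda(D)\le G/\beta,\qquad\alpha\ell\le(2T+3)\,G\ell/\kappa\le C\beta G/C_0.$$

By Lemma 7, the sets $D$ with a given $\alpha$ have at most $m^{2\alpha}$ traces on $2M$ points. For each $\alpha$ and each sign, apply (2) with $\delta=m^{-3\alpha}$ to the events $\{\mathbf X\in D,\ Y=\pm\chi_0(\mathbf X)\}$. The total failure probability is at most $m^{-2}$.

Let $\hat\Psi=\hat\Phi_t(W)-\hat\Phi_t(W')$. Since $a_t\beta\le1$, we obtain for all proper $W'$ simultaneously

$$|\hat\Psi-\Psi|\le C\big(\sqrt{\Lambda(D)\alpha\ell}+\alpha\ell\big)\le\frac{CG}{\sqrt{C_0}}\le\frac{\Psi+2B}{10}.$$

Here $C$ does not depend on $C_0$, so the last step holds for large $C_0$. The resulting bound is trivial for $W'=W$.

Let $\Psi_{\min}\le0$ be the minimum of $\Psi$. Since $W_t$ minimizes $\hat\Psi$,

$$0.9\,\Psi(W_t)-0.2B\le1.1\,\Psi_{\min}+0.2B\le0.9\,\Psi_{\min}+0.2B.$$

Thus $\Psi(W_t)-\Psi_{\min}\le4B/9\le B_t$, which is (6).

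*Conclusion.* The total failure probability is at most $1/m+T/m^2\le2/m$. We have $B_T\le2^{-T}(C_0+2)M\le\kappa$ and $a_T=T$, so (6) at $t=T$ gives the second assertion of the lemma.

For the first, (6) gives $\Phi_t(W_t)\ge\Phi_t(W_{t-1})-B_t\ge\Phi_{t-1}(W_{t-1})-B_t$. Summing over $t$ and using (4),

$$\nu^*(W_T)\ge\Phi_T(W_T)\ge\Phi_0(W_0)-B_0\ge\nu^*(W_0)-2B_0.$$

Hence $\nu^*(\mathbb F_2^r\setminus W_T)\le2B_0=4(C_0+2)T\beta M$. ∎
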